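\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Jac}{Jac}

\begin{document}
\title{Convex Bandits Have Square-Root Regret on Every Space with Bounded Measure Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a bandit problem whose actions are the points of a curved, possibly singular or branching, space. The loss $f_s$ at time $s$ is bounded and geodesically convex, it may change arbitrarily with $s$, and only one noisy value of it is observed. The player competes with every sequence of actions that consists of at most $\Delta_T$ constant stretches. We make one assumption on the space: moving all points halfway towards a given point compresses a reference measure by a factor of at most $\Lambda$. We show that i) the minimax regret over $T$ rounds is at most $\Lambda\sqrt{\Delta_T T}$ up to logarithmic factors, and ii) under this assumption none of the three exponents can be lowered. In particular, $O(\sqrt{T}\log T)$ static regret is attainable on every bounded convex Riemannian domain, with a constant that depends only on the dimension, the diameter and a lower bound on the Ricci curvature. No bound on the sectional curvature, no symmetry and no Lipschitz condition is needed.
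\end{abstract}

\section{Introduction}
In a convex bandit problem a player selects an action $X_s$ at each time $s=1,2,\ldots,T$ and pays $f_s(X_s)$, where $f_s$ is an unknown convex function. A noisy value of this payment is all that the player sees. Convexity makes the problem tractable, because measurements taken at a few well-chosen actions can rule out a better action anywhere else. In Euclidean space this leads to a regret of order $\sqrt{T}$, up to logarithms, in every dimension.

This paper deals with action sets that have no linear structure, such as manifolds of covariance matrices, their singular limits, and trees. Convexity is then understood along geodesics. The Euclidean rules decide where to measure by means of affine maps, ellipsoids and Gaussian distributions, none of which is available here. We ask which property of the space is responsible for the $\sqrt{T}$ rate, and we show that a single inequality between volumes suffices.

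\section{Midpoint Convexity}
Let $\cD$ be a standard Borel space, and let $m:\cD\times\cD\to\cD$ be a measurable map with $m(x,y)=m(y,x)$. We call $m(x,y)$ the \emph{midpoint} of $x$ and $y$. A function $f:\cD\to\mathbb{R}$ is called \emph{convex} if
\begin{align}\label{eq:convex}
f(m(x,y))\le \frac{f(x)+f(y)}{2},\quad\forall x,y\in\cD.
\end{align}
We denote by $\cC$ the class of all measurable convex functions $f:\cD\to[0,1]$. This class is closed under finite mixtures.

In the main examples $\cD$ is a geodesic metric space and $m(x,y)$ lies halfway along a shortest path from $x$ to $y$. Every geodesically convex function then satisfies~\eqref{eq:convex}. The upper bound below uses only the map $m$, and never a metric.

\section{Past Works and Contributions}
In Euclidean space, one-point gradient estimates give a regret of order $T^{3/4}$~\cite{kleinberg,flaxman}. The rate $\sqrt{T}$, up to logarithms, was established in dimension one in~\cite{bdkp}, and in every dimension $d$ in~\cite{be,hazanli,bel}. The dependence on $d$ was reduced to $d^{5/2}$ in~\cite{lattimore} and to $d^{3/2}$ in~\cite{bjlr}, while~\cite{rh} proves a lower bound of order $d^{4/3}$. These works rely on the linear structure of $\mathbb{R}^d$.

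For geodesically convex losses on homogeneous Hadamard manifolds,~\cite{wang} and~\cite{hu} obtain regret $O(T^{3/4})$ from one function value per round. To our knowledge this is the best published rate for general geodesically convex losses. The rate $\sqrt{T}$ is known when each loss can be evaluated twice~\cite{wang,hu,ss}. Zeroth-order tracking of a moving minimizer is studied in~\cite{maass}. In metric spaces,~\cite{paris} analyzes exponential weights under the measure contraction property of~\cite{ohta,sturm}, but there the whole loss function is revealed after each round.

We prove that one function value per round suffices for the $\sqrt{T}$ rate under a weak form of measure contraction (Theorem~\ref{thm:upper}). The result covers Riemannian domains with curvature of either sign, spaces whose sectional curvature is unbounded, singular spaces, and finite trees. We also show that the regret must grow polynomially with the contraction constant, and that our exponent is optimal for general midpoint maps (Theorem~\ref{thm:lower}).

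Several ingredients are borrowed. The passage to a Bayesian problem and the comparison of regret with information are from~\cite{rvr,bdkp,be}. The use of level sets of the posterior mean for exploration follows~\cite{lattimore}, which is the closest work in technique. Contracting the reference measure towards the comparator is the device used in~\cite{paris}, and the change of measure in our lower bound is modeled on~\cite{auer}. The new parts are the exploration density of Section~\ref{sec:rule}, its analysis in Lemma~\ref{lem:key}, and the example in Theorem~\ref{thm:lower}(c).

Our results concern regret and not computation: the final rule is obtained from a minimax theorem, and it takes $\Delta_T$ as an input. On a $d$-dimensional manifold our constant is exponential in $d$. We do not determine whether a Ricci bound alone permits a polynomial dependence.

\section{Non-stationary Loss Minimization and Regret}
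The functions $f_1,\ldots,f_T\in\cC$ are fixed in advance and hidden. At time $s$ a rule $\cA$ draws $X_s\in\cD$ from a distribution determined by its past actions and observations. It then observes $F_s\in[0,1]$, whose conditional mean given the past and $X_s$ is $f_s(X_s)$. Exact observations are a special case.

Fix an integer $1\le\Delta_T\le T$. A \emph{comparator} is a sequence $\theta_1,\ldots,\theta_T\in\cD$, together with a partition of $\{1,\ldots,T\}$ into at most $\Delta_T$ intervals on each of which $\theta_s$ is constant. We call these intervals \emph{episodes}. The worst-case regret is
\begin{align}\label{eq:regret}
\cR(T,\cA)=\sup\ \E\sum_{s=1}^T\big(f_s(X_s)-f_s(\theta_s)\big),
\end{align}
where the supremum is over losses, noise distributions and comparators. The choice $\Delta_T=1$ gives the usual adversarial regret. If the loss itself changes fewer than $\Delta_T$ times, then~\eqref{eq:regret} bounds the regret against the minimum of each $f_s$. A sequence of rules is \emph{asymptotically efficient} if $\cR(T,\cA)=o(T)$.

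\section{Assumption on the Action Set $\cD$}
\begin{condition}[Bounded measure contraction]\label{cond}
There are a probability measure $\mu$ on $\cD$ and a constant $\Lambda\ge2$ such that, for every $y\in\cD$ and every measurable $A\subseteq\cD$,
\begin{align}\label{eq:mc}
\mu\{x: m(x,y)\in A\}\le\Lambda\,\mu(A).
\end{align}
\end{condition}
A convex body in $\mathbb{R}^d$ satisfies this with $\Lambda=2^d$. On a manifold, only the Ricci curvature enters.

\begin{lemma}\label{lem:ricci}
Let $\cD$ be a Borel subset of a $d$-dimensional Riemannian manifold, with positive volume and diameter at most $R$. Suppose that any two points of $\cD$ are joined by a unique minimizing geodesic, that this geodesic lies in $\cD$, and that $\mathrm{Ric}\ge-(d-1)\kappa$ on $\cD$, where $\kappa\ge0$. Then the normalized volume satisfies Condition~\ref{cond} with
\begin{align}\label{eq:lambda}
\Lambda=2^d\cosh^{d-1}\!\big(R\sqrt{\kappa}/2\big).
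\end{align}
\end{lemma}
\begin{proof}
Fix $y$, and let $U$ be the set of initial velocities of the minimizing geodesics $[0,1]\to\cD$ that start at $y$. Then $\exp_y$ maps $U$ bijectively onto $\cD$, and $U/2\subseteq U$. Let $\Jac(v)$ be the Jacobian of $\exp_y$ at $v$.

Bishop's comparison theorem~\cite{chavel} states that along a minimizing geodesic the ratio of $\Jac(v)$ to $(\sinh(\sqrt\kappa|v|)/(\sqrt\kappa|v|))^{d-1}$ is non-increasing, the latter being read as $1$ when $\kappa=0$. Hence $\vol(\cD)<\infty$, and $\Jac(v)\le 2^{-d}\Lambda\Jac(v/2)$ on $U$. Therefore
\begin{align*}
&\vol\{x:m(x,y)\in A\}\\
&\quad\le 2^{-d}\Lambda\int_U \mathbf{1}_A(\exp_y(v/2))\Jac(v/2)\dd v
\le\Lambda\vol(A),
\end{align*}
where the last step substitutes $v'=v/2$.
\end{proof}

We list some further examples.
\begin{enumerate}
\item \emph{Covariance matrices.} Under the Bures--Wasserstein metric, the positive definite $p\times p$ matrices have non-negative sectional curvature, which for $p\ge2$ is unbounded near the singular matrices~\cite{takatsu}. Those of trace at most one form a convex set, and Lemma~\ref{lem:ricci} gives $\Lambda=2^{p(p+1)/2}$.
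\item \emph{Singular spaces.} Suppose that for each $y$ the geodesic from $y$ to almost every point is unique. Then the property $\mathrm{MCP}(-(d-1)\kappa,d)$, taken at time $1/2$, gives~\eqref{eq:mc} on a convex set of positive measure and diameter $R$, with the constant~\eqref{eq:lambda}. This includes $d$-dimensional Alexandrov spaces of curvature at least $-\kappa$~\cite{ohta}.
\item \emph{Trees.} On a finite metric tree with $k$ leaves, the map $x\mapsto m(x,y)$ has speed $1/2$. It is at most $k$-to-one, since all preimages of a point are equally far from $y$. The normalized length therefore gives $\Lambda=2k$.
\item \emph{Products.} With coordinatewise midpoints and the product measure, the constants multiply.
\end{enumerate}

From now on we use the notation
\begin{align*}
L=\lceil\log_2\Lambda\rceil,\quad \Gamma=2048\Lambda^2L^2,\quad n=\Big\lceil\log_2\frac{eT}{\Delta_T}\Big\rceil.
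\end{align*}
All densities are taken with respect to $\mu$.

\section{Exploration by Reflection}\label{sec:rule}
Let $\phi\in\cC$ be the player's current estimate of the loss, let $\phi^\star=\inf\phi$, and let $\gamma\in(0,1]$. We construct a density $q_\gamma$ that tests whether the true loss drops below $\phi^\star-\gamma$ somewhere. In this section we subtract a constant so that $\phi^\star=0$.

\subsection{Choosing two level sets}
Write $K_a=\{x:\phi(x)\le a\}$ for $a>0$. If $\phi(y)\le2\epsilon$, then $m(\cdot,y)$ maps $K_{2a}$ into $K_{a+\epsilon}$. Applying~\eqref{eq:mc} and letting $\epsilon\downarrow0$, we get
\begin{align}\label{eq:doubling}
\mu(K_{2a})\le\Lambda\,\mu(K_a).
\end{align}
Since $K_1=\cD$, it follows that $\mu(K_{2^{-j}})\ge\Lambda^{-j}$ for all integers $j\ge0$.

Set $\delta=\gamma/(8L)$, and divide $[\gamma/4,\gamma/2]$ into $L$ steps of length $2\delta$. By~\eqref{eq:doubling}, the measure of the level set grows by a factor of at most $2^L$ over the whole interval. Hence it at most doubles over some step. Let $[a,a+2\delta]$ be the first such step, and put
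\begin{align}\label{eq:JK}
J=K_a,\quad K=K_{a+2\delta},\quad\text{so that }\mu(K)\le2\mu(J).
\end{align}

\subsection{Reflecting one level set in the other}
An action $z$ is weighted by the fraction of $J$ whose midpoint with $z$ falls in $K$:
\begin{align}\label{eq:w}
w(z)=\frac{\mu\{x\in J: m(x,z)\in K\}}{\mu(J)}.
\end{align}
By convexity, $w=1$ on $K$. By Fubini's theorem, the symmetry of $m$, and~\eqref{eq:mc},
\begin{align}\label{eq:wmass}
\int w\dd\mu\le\Lambda\,\mu(K)\le2\Lambda\,\mu(J).
\end{align}
The \emph{exploration density} is
\begin{align}\label{eq:q}
q_\gamma(z)=\frac{w(z)}{2\Lambda\mu(J)}\cdot\frac{\gamma}{\max\{\gamma,\phi(z)\}}+c\,\frac{\mathbf{1}_J(z)}{\mu(J)},
\end{align}
where $c\in[0,1]$ makes the total mass equal to one. Such a $c$ exists by~\eqref{eq:wmass}.

\subsection{Trade-off between cost and information}
The true loss may agree with $\phi$ on almost all of $K$ and still have a much lower minimum far away. The player must therefore leave $K$, and $w$ says where to go. Since $\phi$ can rise steeply outside $K$, the second factor in~\eqref{eq:q} makes expensive actions proportionally rare. This is affordable because the cost of an action is linear in $\phi(z)$, while the information it yields is quadratic in the discrepancy found there.

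\section{Preliminary Results for a Single Round}
We first show that the same density $q_\gamma$ detects every convex function whose minimum is lower by $\gamma$, wherever that minimum lies.

\begin{lemma}\label{lem:key}
Let Condition~\ref{cond} hold, and let $\phi\in\cC$ and $\gamma\in(0,1]$. Then
\begin{align}\label{eq:cost}
\int(\phi-\phi^\star)\,q_\gamma\dd\mu\le2\gamma .
\end{align}
If $f\in\cC$ and $f(y)\le\phi^\star-\gamma$ for some $y\in\cD$, then
\begin{align}\label{eq:signal}
\int(f-\phi)^2q_\gamma\dd\mu\ge\frac{\gamma^2}{\Gamma}.
\end{align}
Moreover, $q_\gamma\le2\Lambda^{n+2}$ whenever $\gamma\ge2^{-n}$.
\end{lemma}
\begin{proof}
Subtract $\phi^\star$ from both $\phi$ and $f$. By~\eqref{eq:wmass}, the first term of~\eqref{eq:q} contributes at most $\gamma$ to~\eqref{eq:cost}. The second contributes at most $a\le\gamma/2$. The last claim follows from $q_\gamma\le2/\mu(J)$ and $J\supseteq K_{\gamma/4}$.

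It remains to prove~\eqref{eq:signal}, whose right side equals $\delta^2/(32\Lambda^2)$. Let
\begin{align*}
b=a+\delta\le\gamma/2,\qquad A=\{x\in J: f(x)\le b\}.
\end{align*}
On $J\setminus A$ we have $f-\phi\ge\delta$ and $q_\gamma\ge1/(2\Lambda\mu(J))$. So if $\mu(A)\le\mu(J)/2$, the integral is at least $\delta^2/(4\Lambda)$, which is enough. We may therefore assume that $\mu(A)>\mu(J)/2$. Define
\begin{align*}
B=\{z: f(z)\le b\ \text{ and }\ f(z)\le\phi(z)-\delta\}.
\end{align*}

\emph{Step 1: $B$ is not too small.} For $x\in A$,
\begin{align*}
f(m(x,y))\le\frac{b-\gamma}{2}\le-\frac{\gamma}{4}\le-\delta.
\end{align*}
As $\phi\ge0$, this shows that $m(x,y)\in B$. By~\eqref{eq:mc},
\begin{align*}
\mu(B)\ge\frac{\mu(A)}{\Lambda}\ge\eta,\qquad\text{where }\eta:=\frac{\mu(J)}{4\Lambda}.
\end{align*}

\emph{Step 2: the lowest part of $B$ has large weight.} Let $t=\inf\{u:\mu(B\cap\{\phi\le u\})\ge\eta\}$, which is finite by Step 1. Put
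\begin{align*}
B_0=B\cap\{\phi\le t\},\qquad B_1=B\cap\{\phi<t\}.
\end{align*}
Continuity of $\mu$ along monotone sequences of sets gives $\mu(B_1)\le\eta\le\mu(B_0)$. We claim that
\begin{align}\label{eq:claim}
w(z)\ge1/4,\quad\forall z\in B_0.
\end{align}
This is clear if $z\in K$. Otherwise $t\ge\phi(z)>a+2\delta$. Take $x\in A$ and let $z'=m(x,z)$. Convexity of $f$ and of $\phi$ gives
\begin{align*}
f(z')\le b,\qquad\phi(z')\le\frac{a+t}{2}<t.
\end{align*}
If $z'\notin K$, then also $\phi(z')>b+\delta\ge f(z')+\delta$, and so $z'\in B_1$. Thus each such midpoint lies in $K$ or in $B_1$. By~\eqref{eq:mc},
\begin{align*}
\mu\{x: m(x,z)\in B_1\}\le\Lambda\eta=\mu(J)/4.
\end{align*}
The remaining points of $A$ have measure at least $\mu(J)/4$, and their midpoints with $z$ lie in $K$. This proves~\eqref{eq:claim}.

\emph{Step 3: integration over $B_0$.} Every $z\in B$ satisfies
\begin{align}\label{eq:point}
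(\phi(z)-f(z))^2\,\frac{\gamma}{\max\{\gamma,\phi(z)\}}\ge\delta^2.
\end{align}
When $\phi(z)\le\gamma$, this follows from the definition of $B$. When $\phi(z)>\gamma$, we have $f(z)\le\gamma/2<\phi(z)/2$, so the left side is at least $\gamma\phi(z)/4\ge\delta^2$. Combining~\eqref{eq:q}, \eqref{eq:claim} and~\eqref{eq:point} yields
\begin{align*}
\int_{B_0}(f-\phi)^2q_\gamma\dd\mu\ge\frac{\delta^2\eta}{8\Lambda\mu(J)}=\frac{\delta^2}{32\Lambda^2},
\end{align*}
as required.
\end{proof}

Next we let the size of the gap be random.

\begin{lemma}\label{lem:ratio}
Let Condition~\ref{cond} hold. Let $\phi\in\cC$, let $Y$ be a random point of $\cD$, and let $\{\phi_y\}_{y\in\cD}$ be a jointly measurable family in $\cC$. There is a density $q\le2\Lambda^{n+2}$ such that
\begin{align}\label{eq:ratio}
\int\phi\,q\dd\mu-\E\phi_Y(Y)\le6\cdot2^{-n}+\sqrt{18\,n\Gamma V},
\end{align}
where $V=\E\int(\phi_Y-\phi)^2q\dd\mu$.
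\end{lemma}
\begin{proof}
Let $G=\max\{\phi^\star-\phi_Y(Y),0\}\in[0,1]$, let $g=\E G$, and write $\gamma_j=2^{-j}$. The left side of~\eqref{eq:ratio} is at most
\begin{align}\label{eq:split}
g+\int(\phi-\phi^\star)\,q\dd\mu.
\end{align}
If $g<4\gamma_n$, take $q=q_{\gamma_n}$. By~\eqref{eq:cost}, the quantity~\eqref{eq:split} is then at most $6\gamma_n$.

Otherwise let $N$ be the largest integer with $\gamma_N\ge g/4$. Then $1\le N\le n$ and $\gamma_N<g/2$. Take expectations in
\begin{align*}
G\le\gamma_N+\sum_{j=1}^N\gamma_j\mathbf{1}\{G\ge\gamma_j\}.
\end{align*}
We find that $\gamma_j\,\mathbb{P}(G\ge\gamma_j)\ge g/(2n)$ for some $1\le j\le N$. For the smallest such $j$, set
\begin{align*}
\beta=\frac{g}{4\gamma_j}\le1,\qquad q=\beta\,q_{\gamma_j}+(1-\beta)\,q_{\gamma_n}.
\end{align*}
By~\eqref{eq:cost}, the quantity~\eqref{eq:split} is at most $3g/2+2\gamma_n$. On the event $G\ge\gamma_j$, inequality~\eqref{eq:signal} applies to $f=\phi_Y$. Hence
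\begin{align*}
V\ge\beta\,\mathbb{P}(G\ge\gamma_j)\frac{\gamma_j^2}{\Gamma}\ge\frac{g^2}{8n\Gamma},
\end{align*}
which gives $3g/2\le\sqrt{18n\Gamma V}$.
\end{proof}

\section{Regret Analysis for the Non-Stationary Case}
Our rule replaces the observation $F_s$ by a bit $O_s$ that equals one with probability $F_s$. Given $X_s$ and the history $H_{s-1}=(X_i,O_i)_{i<s}$, this bit is Bernoulli with mean $f_s(X_s)$, whatever the noise distribution. Call a rule \emph{regular} if it draws $X_s$ from a density $\pi_s(\cdot\,|H_{s-1})\le M$, where $M=2\Lambda^{n+2}$. An \emph{environment} $\omega$ consists of a loss sequence and a comparator. We first treat a random environment with a known distribution.

\begin{lemma}\label{lem:bayes}
Let Condition~\ref{cond} hold. For every finitely supported distribution of $\omega$, some regular rule has expected regret at most $161\,\Lambda L^{3/2}n\sqrt{\Delta_TT}$.
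\end{lemma}
\begin{proof}
\emph{Step 1: a randomized comparator.} For each episode, with comparator value $\theta$, draw an independent point from $\mu$ and apply the map $m(\cdot,\theta)$ to it $n$ times. Let $Y_s$ be the resulting point for the episode that contains $s$. By~\eqref{eq:convex},
\begin{align}\label{eq:smooth}
f_s(Y_s)\le f_s(\theta_s)+2^{-n}.
\end{align}
By~\eqref{eq:mc}, given $\omega$ the point $Y_s$ has a density $h_{\omega,s}\le\Lambda^n$.

Let $\mathbf{Y}$ record the partition into episodes and the points just drawn. The number of possible partitions is at most $(eT/\Delta_T)^{\Delta_T}\le\Lambda^{n\Delta_T}$. Consider the reference law that chooses a uniform partition and independent points from $\mu$. Given $\omega$, the law of $\mathbf{Y}$ has density at most $\Lambda^{2n\Delta_T}$ with respect to it. Mutual information is at most the average divergence from any fixed reference law, so
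\begin{align}\label{eq:budget}
I(\mathbf{Y};\omega)\le2n\Delta_T\ln\Lambda.
\end{align}

\emph{Step 2: the rule.} At time $s$, let
\begin{align*}
\phi=\E[f_s\,|\,H_{s-1}],\qquad\phi_y=\E[f_s\,|\,H_{s-1},Y_s=y].
\end{align*}
The history is independent of $\mathbf{Y}$ given $\omega$. Thus $\phi_y$ is the finite mixture of the possible losses with weights proportional to $\mathbb{P}(\omega|H_{s-1})h_{\omega,s}(y)$. Where all these weights vanish, we set $\phi_y=\phi$. In particular $\phi,\phi_y\in\cC$.

Draw $X_s$ from the density of Lemma~\ref{lem:ratio}, applied with the conditional law of $Y_s$ given $H_{s-1}$. Let $V_s$ be the corresponding value of $V$. Every choice in the construction of that density is a Borel function of the finite vector $(\mathbb{P}(\omega|H_{s-1}))_\omega$, so this defines a regular rule. Since $\E f_s(Y_s)=\E\phi_{Y_s}(Y_s)$, inequalities~\eqref{eq:ratio} and~\eqref{eq:smooth} give
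\begin{align}\label{eq:round}
\E\big(f_s(X_s)-f_s(\theta_s)\big)\le7\cdot2^{-n}+\E\sqrt{18n\Gamma V_s}.
\end{align}

\emph{Step 3: summing over time.} Given $H_{s-1}$, the action $X_s$ is independent of $(\omega,\mathbf{Y})$. The bit $O_s$ has conditional mean $\phi(X_s)$ given $(H_{s-1},X_s)$, and conditional mean $\phi_{Y_s}(X_s)$ if $Y_s$ is given as well. Pinsker's inequality therefore yields
\begin{align*}
2\,\E V_s&\le I(Y_s;X_s,O_s\,|\,H_{s-1})\\
&\le I(\mathbf{Y};X_s,O_s\,|\,H_{s-1}).
\end{align*}
By the chain rule the last terms sum to $I(\mathbf{Y};H_T)$, which is at most $I(\mathbf{Y};\omega)$ by data processing. Hence $\sum_s\E V_s\le n\Delta_T\ln\Lambda$ by~\eqref{eq:budget}. Summing~\eqref{eq:round} and using the Cauchy--Schwarz inequality, we bound the regret by
\begin{align*}
7T2^{-n}+192\,\Lambda L\,n\sqrt{\Delta_TT\ln\Lambda}.
\end{align*}
The claim follows from $7T2^{-n}\le3\sqrt{\Delta_TT}$, $192\sqrt{\ln\Lambda}\le160\sqrt{L}$ and $\Lambda n\ge4$.
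\end{proof}

We now remove the prior, using the minimax theorem of Kneser and Fan~\cite{fan} in the following form. Let $P$ be a compact convex subset of a Hausdorff topological vector space, and let $Q$ be a convex set. If $u:P\times Q\to\mathbb{R}$ is affine in each argument and continuous in the first, then $\min_P\sup_Qu=\sup_Q\min_Pu$.

Represent a regular rule by the functions
\begin{align*}
\rho_s(x_{1:s},o_{1:s-1})=\prod_{i\le s}\pi_i(x_i\,|\,x_{1:i-1},o_{1:i-1}),
\end{align*}
with $\rho_0=1$. They satisfy, almost everywhere,
\begin{align}\label{eq:seq}
0\le\rho_s\le M\rho_{s-1},\qquad\int\rho_s\dd\mu(x_s)=\rho_{s-1}.
\end{align}
Conversely, every solution of~\eqref{eq:seq} comes from a regular rule. Indeed, take $\pi_s=\rho_s/\rho_{s-1}$ at the histories where this is a density bounded by $M$, and $\pi_s=1$ at all others. The set $P$ of solutions $(\rho_1,\ldots,\rho_T)$ is closed, bounded and convex in a finite product of $L^2$ spaces, and hence weakly compact.

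In a fixed environment, $\E f_s(X_s)$ equals
\begin{align*}
\sum_{o_{1:s-1}}\int\rho_s\,f_s(x_s)\prod_{i<s}f_i(x_i)^{o_i}(1-f_i(x_i))^{1-o_i}\dd\mu^{s},
\end{align*}
which is linear and weakly continuous in $\rho_s$. We take $Q$ to be the set of finitely supported priors and $u$ to be the expected regret. Lemma~\ref{lem:bayes} bounds $\sup_Q\min_Pu$, and we obtain our main result.

\begin{theorem}\label{thm:upper}
Let $\cD$ satisfy Condition~\ref{cond}. For all $1\le\Delta_T\le T$ there is a rule $\cA$ with
\begin{align*}
\cR(T,\cA)\le161\,\Lambda\lceil\log_2\Lambda\rceil^{3/2}\sqrt{\Delta_TT}\,\Big\lceil\log_2\frac{eT}{\Delta_T}\Big\rceil .
\end{align*}
In particular, these rules are asymptotically efficient whenever $\Delta_T=o(T)$.
\end{theorem}

Lemma~\ref{lem:ricci} now gives the Riemannian case.

\begin{corollary}\label{cor}
On every domain as in Lemma~\ref{lem:ricci}, the minimax regret for measurable geodesically convex losses with values in $[0,1]$ is at most
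\begin{align*}
C(d,\kappa R^2)\,\sqrt{\Delta_TT}\,\ln(eT/\Delta_T).
\end{align*}
If the Ricci curvature is non-negative, one may take $C=O(2^dd^{3/2})$, whatever the diameter.
\end{corollary}

\section{Lower Bounds on the Regret}
Fix integers $k\ge16$ and $S\ge1$. For $j=1,\ldots,k$, \emph{leg} $j$ is the set of pairs $(j,r)$ with $0<r\le1$. The \emph{stem} is the set of pairs $(0,r)$ with $0\le r\le S$. We call $r$ the radius. For $i=1,\ldots,k$, define
\begin{align}\label{eq:g}
g_i(j,r)=\begin{cases}r,&j=0,\\-r,&j=i,\\Sr,&\text{otherwise.}\end{cases}
\end{align}
All observations in this section are Bernoulli. We use the fact that the Kullback--Leibler divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $\frac{16}{3}(p-p')^2$.

\begin{lemma}\label{lem:lower}
Let $\cD$ consist of the $k$ legs and a Borel part of the stem, with a midpoint map for which $g_1,\ldots,g_k$ are convex. If $T\ge kS\Delta_T$, then every rule satisfies
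\begin{align*}
\cR(T,\cA)\ge\frac{1}{120}\sqrt{k\Delta_TT/S}.
\end{align*}
\end{lemma}
\begin{proof}
First consider one episode of length $\ell\ge kS$, and put $\epsilon=\frac1{20}\sqrt{k/(S\ell)}\le1/(4S)$. Let $g_0$ equal $r$ on the stem and $Sr$ on all legs. For $0\le i\le k$, let $\mathbb{P}_i$ be the law of the play under the fixed loss $1/2+\epsilon g_i$, which takes values in $[1/4,3/4]$. For $i\ge1$ we use the comparator $(i,1)$, so the regret of a round is $\epsilon(1+g_i(X_s))\ge0$.

Let $\tau$ be the first time at which the sum of the radii played on legs reaches $\ell/S$, with $\tau=\ell$ if this does not happen. Let $N_j$ be the sum of the radii played on leg $j$ up to time $\tau$. Then $\sum_jN_j\le\ell/S+1\le2\ell/S$, so some $i\ge1$ has $\E_0N_i\le2\ell/(Sk)$. By Markov's inequality, the event $E=\{N_i\le\ell/(2S)\}$ has $\mathbb{P}_0(E)\ge3/4$.

The losses with indices $0$ and $i$ differ only on leg $i$, and there by at most $2\epsilon Sr$. By the chain rule, the laws of the play up to time $\tau$ satisfy
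\begin{align*}
\mathrm{KL}(\mathbb{P}_0\|\mathbb{P}_i)\le22\,\epsilon^2S^2\,\E_0N_i\le1/8.
\end{align*}
Pinsker's inequality gives $\mathbb{P}_i(E)\ge1/2$.

On $E$ the regret is at least $\epsilon\ell/2$. If the threshold is reached, the other legs carry a total radius of at least $\ell/(2S)$, at a cost of $\epsilon S$ per unit. If it is not reached, then $\tau=\ell$ and the regret is at least $\epsilon(\ell-N_i)$. The expected regret is thus at least $\epsilon\ell/4=\frac1{80}\sqrt{k\ell/S}$.

Now use $\Delta_T$ episodes of length $\ell=\lfloor T/\Delta_T\rfloor\ge T/(2\Delta_T)$, and append any leftover rounds to the last one. Once the earlier losses are fixed, $\cA$ acts within an episode as a randomized rule. We can therefore choose the index $i$ episode by episode and add the bounds.
\end{proof}

\begin{theorem}\label{thm:lower}
The following hold for every rule $\cA$.
\begin{enumerate}
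\item[(a)] Let $\cD$ be a compact convex subset of a Hadamard manifold, with more than one point. Then
\begin{align*}
\cR(T,\cA)\ge\sqrt{\Delta_TT}/23.
\end{align*}
\item[(b)] For each $k\ge16$ there is a metric tree satisfying Condition~\ref{cond} with $\Lambda=2k$ on which, for $T\ge k\Delta_T$,
\begin{align*}
\cR(T,\cA)\ge\sqrt{\Lambda\Delta_TT}/170.
\end{align*}
\item[(c)] For arbitrarily large $\Lambda$ there is a pair $(\cD,m)$ satisfying Condition~\ref{cond} on which, for $T\ge\Lambda^2\Delta_T$,
\begin{align*}
\cR(T,\cA)\ge\frac{\Lambda}{360}\,2^{-4\sqrt{\log_2\Lambda}}\sqrt{\Delta_TT}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $y_1,y_2$ realize the diameter $R$ of $\cD$. Distance functions are convex on a Hadamard manifold. In an episode of length $\ell$, use one of the losses $1/4+\epsilon\dist(\cdot,y_i)/R$ with $\epsilon=1/(4\sqrt\ell)$. The two laws of the play have divergence at most $1/3$, and so total variation distance at most $1/2$.

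The sums $Z_i=\sum_s\dist(X_s,y_i)/R$ lie in $[0,\ell]$ and satisfy $Z_1+Z_2\ge\ell$. Hence $\E_1Z_1+\E_2Z_2\ge\ell/2$, and one of the two losses causes regret at least $\sqrt\ell/16$. We add the episodes as in Lemma~\ref{lem:lower}.

(b) Join the $k$ legs at the point $(0,0)$, and take $S=1$. Then $g_i+1$ is the distance to $(i,1)$, which is convex on a tree. The claim follows from Lemma~\ref{lem:lower}.

(c) For an integer $\alpha\ge2$, let $S=2^\alpha$, $W=S^\alpha$ and $k=W^2$. Let $\cD$ consist of the legs and the stem without the point $(0,0)$. Up to normalization, let $\mu$ be $r^{\alpha-1}\dd r$ on each leg and $Wr^{\alpha-1}\dd r$ on the stem. Define $m$ symmetrically by three rules.
\begin{enumerate}
\item For two points on the same leg, or both on the stem, average the radii.
\item For $(0,u)$ and $(i,r)$ with $i\ge1$, the midpoint is $(i,r/2-u/8)$ if $u\le2r$, and $(0,(u-r)/2)$ otherwise.
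\item For points $(i,r)$ and $(j,r')$ on different legs, call the one of smaller radius \emph{lower}, breaking ties by the index. If $(j,r')$ is lower, replace it by $(0,Sr')$ and apply rule 2.
\end{enumerate}

We check that each $g_l$ is convex. Rule 1 gives equality in~\eqref{eq:convex}. In the first case of rule 2, the required inequalities are
\begin{align*}
-r/2+u/8&\le(u-r)/2&&(l=i),\\
S(r/2-u/8)&\le(u+Sr)/2&&(l\ne i),
\end{align*}
and both hold. The second case follows from $g_l(i,r)\ge-r$. In rule 3, the replacement does not change $g_l$ unless $l=j$. For $l=j$, the value at the midpoint is $Sr/2-S^2r'/8$ or $(Sr'-r)/2$. Both are at most $(Sr-r')/2$, since $S\ge2$ and $r'\le r$.

Next we check Condition~\ref{cond}. In each case of rules 1 and 2, the output radius is at least one eighth of either input radius. It is also affine in either input, with slope at least $1/8$ in absolute value. Each such piece therefore carries $r^{\alpha-1}\dd r$ to a measure that is at most $8^\alpha r^{\alpha-1}\dd r$. It remains to add, for each target leg and for the stem, the ratios of source weight to target weight under $m(\cdot,y)$.

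If $y$ is on the stem, each leg receives mass only from itself, with ratio $1$. The stem receives mass from itself and from the legs, with total ratio $1+k/W=1+W$.

If $y$ is on leg $i$, there are four sources.
\begin{itemize}
\item Leg $i$ contributes $1$ to itself.
\item The stem contributes $W$ to leg $i$ and $1$ to itself.
\item The points of other legs that are lower than $y$ are first sent to the stem. Their image measure there is at most $kS^{-\alpha}u^{\alpha-1}\dd u=Wu^{\alpha-1}\dd u$, so they contribute no more than the stem does.
\item For the remaining points, $y$ is replaced by a point of the stem. They contribute at most $1$ to their own legs and at most $W$ in total to the stem.
\end{itemize}
No target receives more than $3W$. Thus Condition~\ref{cond} holds with $\Lambda=3\cdot8^\alpha W=3\cdot2^{\alpha^2+3\alpha}$.

Finally, $kS\le\Lambda^2$ and $\alpha\le\sqrt{\log_2\Lambda}$, while
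\begin{align*}
\sqrt{k/S}=2^{\alpha^2-\alpha/2}\ge\Lambda\,2^{-4\alpha}/3.
\end{align*}
Lemma~\ref{lem:lower} gives the stated bound.
\end{proof}

By part (a), the dependence on $T$ and $\Delta_T$ in Corollary~\ref{cor} is sharp up to one logarithm. On a compact convex Hadamard domain of positive volume, asymptotic efficiency is therefore possible if and only if $\Delta_T=o(T)$. By part (c), the linear power of $\Lambda$ in Theorem~\ref{thm:upper} cannot be lowered under Condition~\ref{cond} alone. The map in that example is not constructed from a metric. For midpoints of geodesics, part (b) and Theorem~\ref{thm:upper} place the optimal exponent of $\Lambda$ between $1/2$ and $1$.

\end{document}
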